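# A CHARACTERIZATION OF THE PROXIMAL SUBGRADIENT MAPPINGS OF LOWER SEMICONTINUOUS FUNCTIONS, AND ITS COMPLEXITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We characterize the proximal subgradient mappings of proper lower semicontinuous functions on a real Hilbert space, with no growth assumption. The criterion is that, after a smooth gradient is added, the graph carries a saturated, cyclically monotone weight. On $\mathbb R^n$, cyclic monotonicity can be replaced by a two-point inequality, a density condition, and a symmetry condition on the graph itself. For $n\ge2$ we show that recognizing these mappings is a $\mathbf\Sigma^1_2$-complete problem, and that a mapping can be a proximal subgradient mapping locally without being one globally.

*AMS subject classification:* Primary 49J52; secondary 47H05, 03E15.

*Key words and phrases:* proximal subgradients, monotone mappings, quadratic conjugate, rank-one theorem, projective sets.

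## 1. Introduction.

Let $H$ be a real Hilbert space, and let $f:H\to\mathbb R\cup\{\infty\}$ be proper and lower semicontinuous (lsc). A vector $u$ is a *proximal subgradient* of $f$ at $x$, written $u\in\partial_pf(x)$, if $f(x)<\infty$ and, for some $t\ge0$,

$$f(y)\ge f(x)+\langle u,y-x\rangle-\tfrac t2\|y-x\|^2\tag{1.1}$$

for all $y$ near $x$. Limiting and Clarke subgradients are built from these vectors; see [8]. A *potential* of $\Gamma:H\rightrightarrows H$ is a proper lsc function $f$ with $\partial_pf=\Gamma$. We say that $f$ is *quadratically minorized* if $f+\frac t2\|\cdot\|^2$ is bounded below for some $t$.

Rockafellar [16] proved that the mappings with a convex potential are the maximal cyclically monotone ones. Analogues for Clarke subdifferentials of lower-$C^1$ functions are due to Janin [11] and to Daniilidis, Georgiev and Penot [9]. Clarke subdifferentials of more general locally Lipschitz functions are treated in [7] and, through a nonsmooth Poincaré condition, in [6].

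The closest earlier result is Poliquin's [15, Theorem 2.3]. Write $\hat x=(x,-\frac12\|x\|^2)$. He shows that $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^n$ has a quadratically minorized potential if and only if it is the increasing union of mappings $M_t$, $t\ge\bar t>0$, for which

$$M(z,t)=\operatorname{con}\{\hat x: z\in M_t(x)+tx\}\tag{1.2}$$

is nonempty for all $z$ and $t\geq\bar t$, and $M$ is maximal cyclically monotone. Here the ray $\{(0,-\lambda):\lambda\ge0\}$ is added to (1.2) when $t=\bar t$, and $M(z,t)=\emptyset$ for $t<\bar t$. The selections he obtains from a potential have since been studied as *level proximal subdifferentials* [19], [20]. Selections of a single proximal mapping were characterized in [10]. Benoist [5] showed that potentials need not be unique up to a constant, even when they are Lipschitz.

We replace the selections by one function. A *gauge* for $\Gamma$ is a function $\tau:\operatorname{gph}\Gamma\to[0,\infty)$. A triple $(x,u,t)\in H\times H\times[0,\infty)$ is *related* to $\tau$ if

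$$\langle u-v,x-y\rangle\ge-\tfrac12\big(t+\tau(y,v)\big)\|x-y\|^2\quad\text{for all }(y,v)\in\operatorname{gph}\Gamma.\tag{1.3}$$

The gauge is

- *monotone* if $(x,u,\tau(x,u))$ is related to $\tau$ for every $(x,u)\in\operatorname{gph}\Gamma$;
- *saturated* if $u\in\Gamma(x)$ whenever $(x,u,t)$ is related to $\tau$ for some $t$;
- *dense* if, for some $\bar t\ge0$, the set $\{u+tx:u\in\Gamma(x),\ \tau(x,u)\le t\}$ is dense in $H$ for every $t>\bar t$;
- *cyclically monotone* if, for all $(x_i,u_i)\in\operatorname{gph}\Gamma$, $0\le i<m$, with $x_m=x_0$,

$$\sum_{i<m}\langle u_i,x_{i+1}-x_i\rangle\le\tfrac12\sum_{i<m}\tau(x_i,u_i)\|x_{i+1}-x_i\|^2.\tag{1.4}$$

Monotonicity is the case $m=2$ of (1.4).

Our last definition involves no gauge. A mapping $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^n$ is *isotropic* if every locally Lipschitz map $(x,u):\mathbb R^2\to\mathbb R^n\times\mathbb R^n$ satisfies

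$$\langle\partial_1u,\partial_2x\rangle=\langle\partial_2u,\partial_1x\rangle\quad\text{a.e. on }\{w:u(w)\in\Gamma(x(w))\}.$$

For a smooth vector field, this says that the Jacobian is symmetric.

Theorem 2.5 shows that $\Gamma$ has a potential if and only if, for some $\varphi\in C^2(H)$, the mapping $\Gamma+\nabla\varphi$ has a saturated, cyclically monotone gauge. On $\mathbb R^n$ it is equivalent that $\Gamma$ be isotropic and that some $\Gamma+\nabla\varphi$ have a monotone, saturated, dense gauge. The choice $\varphi=0$ gives exactly the mappings with a quadratically minorized potential.

Thus Poliquin's theorem extends to all proper lsc functions and all Hilbert spaces. Removing the minorant is the easy step. The main gain is that, on $\mathbb R^n$, the conditions on the auxiliary object concern only pairs of points and density.

Section 3 shows that for $n\ge2$ an auxiliary object cannot be avoided, in a precise sense. Having a potential is a $\mathbf\Sigma^1_2$-complete property, so it is not equivalent to any $\mathbf\Pi^1_2$ ("for all, there exists") condition, such as maximal cyclic monotonicity. We do not determine the complexity when $n=1$.

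## 2. Main result.

Suppose that $f$ is proper, lsc and quadratically minorized. If $u\in\partial_pf(x)$, then (1.1) holds for all $y\in H$ once $t$ is large. Let $\tau_f(x,u)$ be the least such $t\ge0$.

We use the quadratic conjugate introduced in [14],

$$h(z,s)=\sup_y\{\langle z,y\rangle-\tfrac s2\|y\|^2-f(y)\}.$$

If $f+\frac{s'}2\|\cdot\|^2$ is bounded below and $s>s'$, then $h(\cdot,s)$ is finite, convex and continuous. By Stegall's variational principle [13, Chapter 5], the supremum is then attained for a dense set of $z$.

**PROPOSITION 2.1.** *For such $f$, the function $\tau_f$ is a cyclically monotone, dense gauge for $\partial_pf$. If $(x,u,t)$ is related to $\tau_f$, then $u\in\partial_pf(x)$ and $\tau_f(x,u)\le t$. In particular, $\tau_f$ is saturated.*

PROOF. Summing (1.1) around a cycle gives (1.4). If $s\geq0$ and $y$ attains $h(z,s)$, then expanding the square shows that $z-sy\in\partial_pf(y)$ and $\tau_f(y,z-sy)\le s$. Hence $\tau_f$ is dense.

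Let $(x,u,t)$ be related to $\tau_f$. After a translation and the subtraction of a linear function, we may take $x=u=0$. Let $\sigma\geq t$ be the infimum of those $s>t$ for which $f+\frac s2\|\cdot\|^2$ is bounded below, and fix $s>\sigma$.

If $y$ attains $h(z,s)$, then (1.3) with $v=z-sy$ gives $\langle z,y\rangle\ge\frac12(s-t)\|y\|^2$. Therefore

$$\|y\|\le\frac{2\|z\|}{s-t}.$$

Let $z\to0$ through points of attainment. Then $y\to0$, and lower semicontinuity gives $h(0,s)\le-f(0)$. In particular, $f(0)$ is finite. At every point of attainment we now have

$$h(z,s)\le\langle z,y\rangle+h(0,s)\le\frac{2\|z\|^2}{s-t}-f(0).$$

By continuity, the resulting bound on $h(z,s)$ holds for all $z$. Taking $z=\frac14(s-t)w$ yields

$$f(w)\ge f(0)-\frac12\cdot\frac{3s+t}4\|w\|^2\quad\text{for all }w.\tag{2.1}$$

Thus $\frac14(3s+t)\ge\sigma$ for every $s>\sigma$, which forces $\sigma=t$. Letting $s\downarrow t$ in (2.1) finishes the proof. ∎

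The converse uses Rockafellar's chain construction [16], in the form familiar from abstract convexity [3].

**PROPOSITION 2.2.** *If $\Gamma:H\rightrightarrows H$ has a saturated, cyclically monotone gauge $\tau$, then it has a quadratically minorized potential.*

PROOF. The graph is nonempty, since otherwise every triple would be related to $\tau$. For $p=(x,u)\in\operatorname{gph}\Gamma$ put $q_p(y)=\langle u,y-x\rangle-\frac12\tau(p)\|y-x\|^2$. Fix $p_0=(x_0,u_0)\in\operatorname{gph}\Gamma$ and define

$$f(y)=\sup\{q_{p_0}(x_1)+\dots+q_{p_{m-1}}(x_m)+q_{p_m}(y)\},$$

where the supremum is over $m\ge0$ and $p_i=(x_i,u_i)\in\operatorname{gph}\Gamma$, $1\le i\le m$. Then $f$ is lsc, $f\ge q_{p_0}$, and $f(x_0)=0$ by (1.4).

Appending $p=(x,u)$ to a chain gives $f(y)\ge f(x)+q_p(y)$ for all $y$. The choice $y=x_0$ shows that $f(x)<\infty$. Hence $\Gamma\subset\partial_pf$, and $\tau_f\le\tau$ on $\operatorname{gph}\Gamma$.

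If $u\in\partial_pf(x)$, then $(x,u,\tau_f(x,u))$ is related to $\tau_f$, and therefore to $\tau$. Saturation gives $u\in\Gamma(x)$. ∎

The next two results are finite-dimensional.

**LEMMA 2.3.** *A mapping on $\mathbb R^n$ with a cyclically monotone gauge $\tau$ is isotropic.*

PROOF. Let $(x,u)$ be locally Lipschitz on $\mathbb R^2$. Let $E_k$ be the set of $w$ with $u(w)\in\Gamma(x(w))$ and $\tau(x(w),u(w))\le k$. At almost every $w\in E_k$, the set $E_k$ has outer density one, and $x,u$ have derivatives $X,U$. Fix such a $w$.

Given a closed polygon $w_0,\dots,w_m=w_0$, there are points $w+rw_i+o(r)$ in $E_k$ as $r\downarrow0$. Apply (1.4) to their images. Its left side is unchanged if $u(w)$ is subtracted from every $u_i$. Dividing by $r^2$ and passing to the limit gives

$$\sum_i\langle Uw_i,X(w_{i+1}-w_i)\rangle\le\frac k2\sum_i\|X(w_{i+1}-w_i)\|^2.$$

Take regular $m$-gons inscribed in the unit circle, with either orientation, and let $m\to\infty$. The right side tends to $0$. The left side tends to $\pm\pi(\langle Ue_1,Xe_2\rangle-\langle Ue_2,Xe_1\rangle)$, which must therefore vanish. ∎

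We recall some facts from [2] and [17, Chapter 12]. Let $T$ be a maximal monotone mapping on a Euclidean space, whose domain is dense in an open set $W$.

- $T$ has closed graph, and it is nonempty-valued and locally bounded on $W$.
- $T$ is single-valued and differentiable almost everywhere on $W$.
- $T\in BV_{\rm loc}(W)$. Its distributional derivative $DT$ is a positive semidefinite matrix measure, not necessarily symmetric, whose absolutely continuous part is given by the pointwise derivative.

We also use Alberti's theorem [1]: the singular part of the derivative of a $BV$ map has density of rank one with respect to its total variation. Its application to monotone maps goes back to [2].

**PROPOSITION 2.4.** *Let $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^n$ have a monotone, saturated, dense gauge $\tau$. If $n\geq 2$, assume that $\Gamma$ is isotropic. Then $\tau'=\tau+\bar t+1$ is saturated and cyclically monotone, where $\bar t$ is as in the definition of density.*

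PROOF. If $(x,u,t)$ is related to $\tau'$, then $(x,u,t+\bar t+1)$ is related to $\tau$. So $\tau'$ is saturated.

For (1.4) we use Poliquin's lifting. Direct computation gives

$$\langle(u+tx,t),\hat y-\hat x\rangle=\langle u,y-x\rangle-\tfrac t2\|y-x\|^2,\tag{2.2}$$

and hence

$$\langle(u+tx,t)-(v+sy,s),\hat x-\hat y\rangle=\langle u-v,x-y\rangle+\tfrac{t+s}2\|x-y\|^2.\tag{2.3}$$

Consider the pairs $((u+tx,t),\hat x)$ with $u\in\Gamma(x)$, $t\ge\tau(x,u)$ and $t>\bar t$. By (2.3) they form the graph of a monotone mapping. Its domain is dense in $W=\mathbb R^n\times(\bar t,\infty)$. Let $T$ be a maximal monotone extension, and let $Z\subset W$ be the set of full measure on which $T$ is single-valued and differentiable.

Let $(z,t)\in Z$. By density, local boundedness and closedness of the graph, $T(z,t)=\hat x$ for some $x=P(z,t)$. By (2.3) and the monotonicity of $T$, the triple $(x,z-tx,t)$ is related to $\tau'$. Hence

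$$z-tP(z,t)\in\Gamma(P(z,t))\quad\text{on }Z.\tag{2.4}$$

CLAIM. The measure $DT$ is symmetric on $W$.

PROOF OF CLAIM. At a point of $Z$, write $x=P(z,t)$, $A=D_zP$ and $b=\partial_tP$. The last component of $T$ on $Z$ is $-\frac12\|P\|^2$, so

$$\nabla T\,(w,s)=\big(Aw+sb,\,-\langle x,Aw+sb\rangle\big).$$

Positivity of $\nabla T$ in the direction $(w+sx,s)$ gives

$$\langle w,Aw\rangle+s\langle w,Ax+b\rangle\ge0\quad\text{for all }w,s.$$

Thus $b=-Ax$, and $\nabla T=\Lambda^*A\Lambda$, where $\Lambda(w,s)=w-sx$. So $\nabla T$ is symmetric whenever $A$ is. For $n=1$ this is automatic.

Let $n\ge2$. Being differentiable on $Z$, the map $P$ is Lipschitz on each of countably many measurable sets $Z_k$ covering $Z$. Extend $P|_{Z_k}$ to a Lipschitz map $P_k$ on $\mathbb R^{n+1}$. Its derivative agrees with that of $P$ almost everywhere on $Z_k$.

Restrict $(P_k,\,z-tP_k)$ to the planes parallel to the $z_i$- and $z_j$-axes. By (2.4), isotropy and Fubini's theorem,

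$$\langle e_i-tAe_i,Ae_j\rangle=\langle e_j-tAe_j,Ae_i\rangle\quad\text{a.e. on }Z_k.$$

The terms containing $t$ cancel, so $A$ is symmetric almost everywhere.

The singular part of $DT$ has a density of the form $\alpha\otimes\beta$ with $\alpha,\beta\ne0$. Positivity means that $\langle\alpha,\cdot\rangle\langle\beta,\cdot\rangle\ge0$. This forces $\alpha$ and $\beta$ to be parallel, so the singular part is symmetric too. The claim follows.

Since $W$ is convex, $T=\nabla g$ almost everywhere for some locally Lipschitz $g:W\to\mathbb R$. Let $\zeta\in W$ and $\xi\in T(\zeta)$. Then $\langle\nabla g(\zeta')-\xi,\zeta'-\zeta\rangle\ge0$ for almost every $\zeta'\in W$. Integrating along almost every ray from $\zeta$, and using continuity, we get

$$g(\zeta')-g(\zeta)\ge\langle\xi,\zeta'-\zeta\rangle\quad\text{for all }\zeta'\in W.$$

Given a cycle $(x_i,u_i)$ in $\operatorname{gph}\Gamma$, put $t_i=\tau'(x_i,u_i)$ and $\zeta_i=(u_i+t_ix_i,t_i)$. Then $\hat x_i\in T(\zeta_i)$, so

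$$\sum_i\langle\zeta_i,\hat x_{i+1}-\hat x_i\rangle=\sum_i\langle\hat x_{i+1},\zeta_i-\zeta_{i+1}\rangle\le\sum_i\big(g(\zeta_i)-g(\zeta_{i+1})\big)=0.$$

By (2.2), this is (1.4) for $\tau'$. ∎

We can now prove the characterization.

**THEOREM 2.5.** *For a mapping $\Gamma:H\rightrightarrows H$ on a real Hilbert space, the following are equivalent.*

*(a) $\Gamma=\partial_pf$ for some proper lsc function $f$.*

*(b) For some $\varphi\in C^2(H)$, the mapping $\Gamma+\nabla\varphi$ has a saturated, cyclically monotone gauge.*

*If $H=\mathbb R^n$, they are also equivalent to:*

*(c) $\Gamma$ is isotropic, and for some $\varphi\in C^2(\mathbb R^n)$ the mapping $\Gamma+\nabla\varphi$ has a monotone, saturated, dense gauge.*

*Isotropy may be omitted from (c) when $n=1$. The equivalences remain true if $f$ is required to be quadratically minorized in (a), and $\varphi=0$ in (b) and (c).*

PROOF. The version with $\varphi=0$ follows from the four preceding results.

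For $\varphi\in C^2(H)$, Taylor's formula gives $\partial_p(f+\varphi)=\partial_pf+\nabla\varphi$. On $\mathbb R^n$, the symmetry of $\nabla^2\varphi$ shows that $\Gamma+\nabla\varphi$ is isotropic exactly when $\Gamma$ is. It therefore suffices to find, for each proper lsc $f$, a function $\varphi\in C^2(H)$ with $f+\varphi\ge0$.

The open sets $\{f>-k\}$, $k\ge1$, cover $H$. By [18], there is a locally finite $C^\infty$ partition of unity $(\theta_k)$ subordinate to them. Take $\varphi=\sum_kk\theta_k$. ∎

The next corollary compares the hypotheses directly with those of [15].

**COROLLARY 2.6.** *Let $\Gamma:\mathbb R^n\rightrightarrows\mathbb R^n$ be the increasing union of mappings $M_t$, $t\ge\bar t>0$. Suppose that the mapping $M$ of (1.2) is nonempty-valued for $t\geq\bar t$ and is merely maximal monotone. Then $\Gamma$ has a quadratically minorized potential if and only if it is isotropic. For $n=1$ it always has one.*

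PROOF. Put $\tau(x,u)=\inf\{t>\bar t:u\in M_t(x)\}$. This gauge is monotone by (2.3), and it is dense because $M(z,t)\ne\emptyset$.

Let $(x,u,t)$ be related to $\tau$. Increasing $t$, we may assume $t>\bar t$. By (2.3), the pair $((u+tx,t),\hat x)$ is monotonically related to $\operatorname{gph}M$; taking convex hulls and adding the ray preserve the required inequality. Maximality gives $\hat x\in M(u+tx,t)$, and strict convexity of $\|\cdot\|^2$ gives $u\in M_t(x)$. Thus $\tau$ is saturated, and Theorem 2.5 applies. ∎

If $M$ is maximal cyclically monotone, it is maximal monotone by [16], and this $\tau$ satisfies (1.4) by (2.2). So Poliquin's hypothesis implies (b) with $\varphi=0$.

NOTE. Neither isotropy nor density can be dropped from (c) in general.

First, let $\Gamma$ be the rotation of the plane through a right angle. The constant gauge $2m$ is saturated and dense. It satisfies (1.4) for all cycles of length at most $m$, because the left side is at most $(\sum_i\|x_{i+1}-x_i\|)^2$. But $\Gamma$ is not isotropic. Thus no bound on the length of the cycles would do in (b).

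Second, on $\mathbb R$ let $\Gamma(x)=\{1/x\}$ for $x\ne0$, and let $\Gamma(0)=\mathbb R$. The graph is a null set, so $\Gamma$ is isotropic by the area formula. The gauge $\tau(x,u)=u^2$ is monotone and saturated. A potential would equal $\log x$ plus a constant on $(0,\infty)$, which is incompatible with lower semicontinuity at $0$.

## 3. The complexity of the characterization.

Throughout this section $n\ge2$ and $\mathbb N=\{1,2,\dots\}$. We use three standard facts on $\mathbb R^n$; see [8].

- Proximal subgradients obey the chain rule under $C^2$ diffeomorphisms.
- A proper lsc function whose proximal subgradients are uniformly bounded is finite and Lipschitz.
- If all proximal subgradients of a locally Lipschitz function on an open set are orthogonal to a vector, then the function is constant on segments in that set parallel to the vector.

The construction exploits Benoist's theorem [5]: there are two distinct Lipschitz functions on $\mathbb R$ that vanish at $0$ and have the same proximal subgradient mapping.

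**LEMMA 3.1.** *There are $1$-Lipschitz functions $\psi_0,\psi_1$ on $\mathbb R$, supported in $(1,2)$, such that $\partial_p\psi_0=\partial_p\psi_1$, $\psi_0\ge0$ and $\min\psi_1<0$.*

PROOF. Let $g_0,g_1$ be Benoist's functions. After reflecting and exchanging them if necessary, $g_1(b)<g_0(b)$ for some $b>0$. Let $L$ exceed both Lipschitz constants, and put $c=2b+g_0(b)/L$.

Let $\psi_i$ be the continuous function that vanishes on $(-\infty,-b]$, has slope $L$ on $[-b,0]$, equals $Lb+g_i$ on $[0,b]$, has slope $-L$ on $[b,c]$, and is symmetric about $c$. Then $\psi_0\ge0$ and $\psi_1(c)<0=\psi_0(c)$.

At $0$, $b$ and their mirror images, neither function has a proximal subgradient, by the choice of $L$. On $(0,b)$ and its mirror image, the subgradients agree by the choice of $g_0,g_1$. Elsewhere $\psi_1-\psi_0$ is locally constant. An affine change of variable and multiplication by a positive constant complete the proof. ∎

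A *complex* is a family $\mathcal A$ of finite subsets of $\mathbb N$ that is closed under taking subsets. A subset of $\mathbb N$ is a *face* of $\mathcal A$ if all its finite subsets belong to $\mathcal A$. We call $\mathcal A$ *avoidable* if some infinite $D\subset\mathbb N$ contains no infinite face.

We associate a mapping with each complex. Write points of $\mathbb R^n$ as $(\xi,\eta)\in\mathbb R^{n-1}\times\mathbb R$, and identify $\mathbb R$ with the first coordinate axis of $\mathbb R^{n-1}$. For $a\subset\mathbb N$ put $c(a)=1+2\sum_{j\in a}3^{-j}$. If $a$ and $a'$ differ on $[1,j]$, then $|c(a)-c(a')|\ge3^{-j}$. Define

$$K_j=\{0\}\cup\{c(a):j\in a,\ a\cap[1,j]\in\mathcal A\},\qquad\varepsilon_j=\frac{4^{-j}}{j!}.$$

Mollifying the characteristic function of the $3^{-j}/4$-neighborhood of $K_j$ gives smooth functions $\rho_j:\mathbb R^{n-1}\to[\varepsilon_j,j\varepsilon_j]$, each depending only on $K_j$, such that

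$$\rho_j=\varepsilon_j\ \text{ on }K_j,\qquad\rho_j(\xi)=j\varepsilon_j\ \text{ if }\operatorname{dist}(\xi,K_j)\ge\tfrac12 3^{-j}.$$

Since $3^jj\varepsilon_j\le1$, we may arrange that $\|\nabla\rho_j\|\le\kappa$, where $\kappa$ depends only on $n$.

The strips

$$S_j=\{(\xi,\eta):\rho_j(\xi)\le\eta\le2\rho_j(\xi)\}$$

are pairwise disjoint, because $2(j+1)\varepsilon_{j+1}=\varepsilon_j/2$. They accumulate only on the hyperplane $\eta=0$.

For $D\subset\mathbb N$, with characteristic function $\chi_D$, let

$$f_D(\xi,\eta)=\sum_j(j\varepsilon_j)^2\,\psi_{\chi_D(j)}\big(\eta/\rho_j(\xi)\big).\tag{3.1}$$

The $j$th term is supported in $S_j$. Its absolute value is at most $(j\varepsilon_j)^2$, and its Lipschitz constant is at most $(1+2\kappa)j^2\varepsilon_j$. Hence $f_D$ is Lipschitz. Also $f_\emptyset\ge0$. Define

$$\Gamma_{\mathcal A}(x)=\partial_pf_\emptyset(x)\quad(x\ne0),\qquad\Gamma_{\mathcal A}(0)=\emptyset.$$

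**PROPOSITION 3.2.** *We have $\partial_pf_\emptyset(0)=\{0\}$, and $\Gamma_{\mathcal A}=\partial_pf_{\mathbb N}$ on the open unit ball. The mapping $\Gamma_{\mathcal A}$ has a potential if and only if $\mathcal A$ is avoidable, and every potential is Lipschitz.*

PROOF. We first compute $\partial_pf_D$. Near a point with $\eta\ne0$, at most one term of (3.1) is nonzero. The chain rule for $\Theta_j(\xi,\eta)=(\xi,\eta/\rho_j(\xi))$ and Lemma 3.1 show that $\partial_pf_D$ is independent of $D$ at such points.

The function $f_D$ vanishes for $\eta\le0$ and at all the points $(\xi,\rho_j(\xi))$. Consequently $\partial_pf_D(\xi,0)\subset\{0\}$. Equality holds for $D=\emptyset$, since $f_\emptyset\ge0$.

Choose $r$ with $\psi_1(r)<0$. For $j\in D$ we have $f_D(0,r\varepsilon_j)=j^2\varepsilon_j^2\psi_1(r)$. Therefore

$$\partial_pf_D(0)=\emptyset\quad\text{if $D$ is infinite}.\tag{3.2}$$

Put $B(\xi)=\{j:\operatorname{dist}(\xi,K_j)<3^{-j}\}$. Suppose that $j\notin B(\xi)$ and $(\xi',\eta)\in S_j$. Then either $\|\xi'-\xi\|\ge\frac123^{-j}\ge\frac12j\varepsilon_j$, or $\eta\ge\rho_j(\xi')=j\varepsilon_j$. In both cases,

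$$f_D(\xi',\eta)\ge-4\|(\xi',\eta)-(\xi,0)\|^2.$$

The terms with $j\notin D$ are nonnegative, and any finite union of strips stays away from $(\xi,0)$. Therefore

$$\partial_pf_D(\xi,0)=\{0\}\quad\text{if $B(\xi)\cap D$ is finite}.\tag{3.3}$$

Suppose next that $\xi\ne0$ and $B(\xi)$ is infinite. The range of $c$ is compact, so $\xi=c(a)$ for some $a$. In particular $\|\xi\|\ge1$. The separation property of $c$ shows that every $j\in B(\xi)$ satisfies $j\in a$ and $a\cap[1,j]\in\mathcal A$. Thus $B(\xi)$ is a face.

It now follows from (3.2) and (3.3) that $\partial_pf_{\mathbb N}=\Gamma_{\mathcal A}$ on the open unit ball. It also follows that $\partial_pf_D=\Gamma_{\mathcal A}$ everywhere if $D$ is infinite and contains no infinite face.

Conversely, let $g$ be any potential of $\Gamma_{\mathcal A}$. It is Lipschitz, because $\Gamma_{\mathcal A}$ has bounded range. Outside the strips and the hyperplane we have $\Gamma_{\mathcal A}=\{0\}$. So $g$ is constant on the lower half-space, on each region between consecutive strips, and above $S_1$. Normalize $g$ to vanish for $\eta\le0$.

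On $\mathbb R^{n-1}\times(1,2)$, every proximal subgradient of $g\circ\Theta_j^{-1}$ has zero $\xi$-component. Hence $g(\xi,r\rho_j(\xi))$ is independent of $\xi$ for $r\in[1,2]$. Put

$$\delta_j=\max\{0,\,-\min\nolimits_{S_j}g\}.$$

A point with $\eta>0$ lies in some $S_j$ or in the region immediately above some $S_j$. In either case $g\ge-\delta_j$ and $\eta\ge\varepsilon_j$ at that point. If $\delta_j\le m\varepsilon_j^2$ for all $j$, it would follow that $g\ge-m\eta^2$ everywhere, contrary to $\Gamma_{\mathcal A}(0)=\emptyset$. So there is an infinite set $D$ along which $\delta_j/\varepsilon_j^2\to\infty$.

Suppose that $D$ contains an infinite face $a$, and put $\xi=c(a)$. For $j\in a$ we have $\rho_j(\xi)=\varepsilon_j$. For all large $j\in a$, therefore, $g$ takes the value $-\delta_j$ within distance $2\varepsilon_j$ of $(\xi,0)$. Then $0\notin\partial_pg(\xi,0)$, contrary to $\Gamma_{\mathcal A}(\xi,0)=\{0\}$. Hence $\mathcal A$ is avoidable. ∎

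The complex of all finite sets is not avoidable, which gives the following.

**COROLLARY 3.3.** *For $n\ge2$ there is a mapping on $\mathbb R^n$ that has no potential, although near every point it coincides with the proximal subgradient mapping of a Lipschitz function.*

Recall that the $\mathbf\Sigma^1_2$ sets are the projections of coanalytic sets, and that their complements are the $\mathbf\Pi^1_2$ sets. Some $\mathbf\Sigma^1_2$ subset of $2^{\mathbb N}$ is not $\mathbf\Pi^1_2$; see [12, §37].

The next lemma is a combinatorial form of Becker's theorem [4] on pointwise convergent subsequences. We include a proof for completeness.

**LEMMA 3.4.** *Let $E\subset2^{\mathbb N}$ be $\mathbf\Sigma^1_2$. There are complexes $\mathcal A_\omega$, $\omega\in2^{\mathbb N}$, such that $\mathcal A_\omega$ is avoidable exactly when $\omega\in E$. Whether a given finite set belongs to $\mathcal A_\omega$ depends on only finitely many coordinates of $\omega$.*

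PROOF. Choose a tree $\mathcal T$ on $2\times2\times\mathbb N$ such that $\omega\in E$ if and only if, for some $b\in2^{\mathbb N}$, there is no $y\in\mathbb N^{\mathbb N}$ making $(\omega,b,y)$ a branch of $\mathcal T$.

Identify the vertex set $\mathbb N$ with the set of nonempty finite binary strings, ordered by extension. Let $\mathcal A_\omega$ contain all finite antichains. Let it also contain each chain $v_1\subsetneq\dots\subsetneq v_k$ for which there is $y\in\mathbb N^k$ with

$$y_i\le|v_i|\quad(i\le k),\qquad(\omega|k,\,v_k|k,\,y)\in\mathcal T.$$

A subchain of length $l$ is witnessed by $y|l$, so $\mathcal A_\omega$ is a complex. The dependence on $\omega$ is as stated.

Suppose that $b$ witnesses $\omega\in E$, and let $D=\{b|k:k\ge1\}$. An infinite face in $D$ would give, by König's lemma, a branch $(\omega,b,y)$. Thus $\mathcal A_\omega$ is avoidable.

Suppose that $\omega\notin E$, and let $D$ be infinite. By Ramsey's theorem, $D$ contains an infinite antichain or an infinite chain. An antichain is a face. A chain determines some $b$, and there is a branch $(\omega,b,y)$. Members $v_1\subsetneq v_2\subsetneq\cdots$ of the chain with $|v_i|\ge y_i$ then form an infinite face. ∎

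For $G\subset2^{\mathbb N}\times\mathbb R^n\times\mathbb R^n$, let $G_\omega$ be the mapping whose graph is the section of $G$ at $\omega$. Put

$$\operatorname{Pot}(G)=\{\omega:G_\omega\text{ has a potential}\}.$$

**THEOREM 3.5.** *Let $n\ge2$ and $E\subset2^{\mathbb N}$. The following are equivalent.*

*(a) $E$ is $\mathbf\Sigma^1_2$.*

*(b) $E=\operatorname{Pot}(G)$ for some Borel set $G$.*

*(c) $E=\operatorname{Pot}(G)$ for some $\sigma$-compact set $G$ such that, for each $\omega$, the graph of $G_\omega$ is the proximal subgradient graph of a Lipschitz function with one point deleted.*

PROOF. (a) ⟹ (c). Take the complexes of Lemma 3.4 and set $G_\omega=\Gamma_{\mathcal A_\omega}$. By Proposition 3.2, only $\sigma$-compactness remains to be checked.

Let $F(\omega,\cdot)$ be the function $f_\emptyset$ built from $\mathcal A_\omega$. Each term of (3.1) depends on finitely many coordinates of $\omega$, and the series converges uniformly. Hence $F$ is continuous. Since $F\ge0$, the set $G$ is the union over $k\in\mathbb N$ of the closed sets

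$$\{(\omega,x,u):\|x\|\ge1/k,\ \ F(\omega,y)\ge F(\omega,x)+\langle u,y-x\rangle-k\|y-x\|^2\text{ for all }y\}.$$

So $G$ is $\sigma$-compact.

(c) ⟹ (b) is immediate.

(b) ⟹ (a). The lsc functions $\mathbb R^n\to\mathbb R\cup\{\infty\}$ are the functions $g_\alpha=\sup_k\alpha_k$, where $\alpha$ ranges over the Polish space $C(\mathbb R^n)^{\mathbb N}$. The map $(\alpha,x)\mapsto g_\alpha(x)$ is lsc. By compactness, so is

$$m_k(\alpha,x,u)=\min_{\|w\|\le1/k}\{g_\alpha(x+w)-\langle u,w\rangle+k\|w\|^2\}.$$

Now $u\in\partial_pg_\alpha(x)$ if and only if $g_\alpha(x)\le m_k(\alpha,x,u)<\infty$ for some $k$. This is a Borel relation.

Finally, $\omega\in\operatorname{Pot}(G)$ if and only if there are $\alpha$ and $x_0$ such that $g_\alpha(x_0)<\infty$ and, for all $(x,u)$,

$$(\omega,x,u)\in G\iff u\in\partial_pg_\alpha(x).$$

This is a $\mathbf\Sigma^1_2$ condition. ∎

Call a property of mappings *$\mathbf\Pi^1_2$* if, for every Borel $G$, the set of $\omega$ for which $G_\omega$ has the property is $\mathbf\Pi^1_2$. This covers every condition of the form "for all $\alpha$ there is $\beta$ such that $R(\omega,\alpha,\beta)$", with $R$ Borel and $\alpha,\beta$ ranging over Polish spaces. Maximal cyclic monotonicity and isotropy are examples.

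**COROLLARY 3.6.** *For $n\ge2$, no $\mathbf\Pi^1_2$ property characterizes the mappings on $\mathbb R^n$ that have a potential. The same holds for quadratically minorized potentials and for Lipschitz potentials.*

PROOF. Apply the construction in Theorem 3.5 to a $\mathbf\Sigma^1_2$ set that is not $\mathbf\Pi^1_2$. By Proposition 3.2, all potentials of the resulting mappings are Lipschitz, and hence quadratically minorized. ∎
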